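# A short proof of consistency for the panel information criterion, under corrected assumptions

Claude

*Autonomous unpublished manuscript*

**Abstract**

Ando and Bai (2018) state that their panel information criterion consistently selects the number of factors and the predictors of every unit in a SCAD-penalized panel regression. Two Gaussian examples show that this theorem is false under its printed assumptions. We give a short, self-contained proof of a corrected version. It keeps the original penalty conditions and panel dimensions, with independent errors and $O(\sqrt T)$ predictors per unit. It adds uniform eigenvalue and signal bounds, a condition that the predictors of distinct units are not nearly collinear, and a rate condition that accounts for the number of units. Neither of the last two conditions can be dropped. Without the rate condition, the number of factors is still selected consistently and the average number of selection errors per unit vanishes, provided that the number of predictors is bounded, the nonzero coefficients stay away from zero, and $T^{-1/4}$ is a candidate regularization parameter.

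**Key words:** factor models, information criterion, SCAD, heterogeneous coefficients, selection consistency

## 1 Introduction

A panel regression with many predictors and latent factors calls for two choices: the predictors that enter each equation, and the number of factors. Ando and Bai (2018), hereafter AB, make both with one information criterion in the model

$$y_i=X_i\beta_i^0+F_0\lambda_i+\varepsilon_i,\qquad i=1,\dots,N. \tag{1}$$

Here $y_i$ is $T\times1$, $X_i$ is $T\times m_i$, and $F_0$ is an unobserved $T\times r$ matrix. The predictors may be correlated with the factors and loadings. AB's Theorem 1, the subject of this paper, asserts that the criterion identifies the true model with probability tending to one. We do not treat their separate result on efficiency.

The closest earlier work is AB and the estimation theory in Ando and Bai (2015), which builds on Bai (2009). Lu and Su (2016) study selection with homogeneous slopes. For a single regression, Wang et al. (2007), Zhang et al. (2010) and Wang et al. (2013) compare penalized fits with unpenalized fits and with a reference value of the regularization parameter. We borrow that strategy. Kim and Kwon (2012) and Zhang and Zhang (2012) analyze global minimizers under nonconvex penalties, and our Lemma 4 is an elementary result of the same type. We control redundant factors through the operator norm of the errors, as do Moon and Weidner (2015).

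Our first contribution is to show that AB's theorem cannot be proved as printed. A redundant factor can replace predictors that many units share, and false predictors can accumulate over units. Related phenomena are known. Bai (2009) and Moon and Weidner (2015) discuss low-rank regressors, and Chen and Chen (2008) discuss the failure of BIC when there are many candidates.

Our second contribution is a short proof of the theorem once these two obstacles are excluded. It uses no eigenvector expansion, rotation matrix, limiting distribution or compact parameter space. Apart from elementary facts, it relies only on an inequality of Latała (2005). The version of AB from which we worked omits the appendix, so our comparisons concern its statements.

**Notation.** We write $\|\cdot\|$ for the Euclidean or Frobenius norm, $\langle\cdot,\cdot\rangle$ for its inner product, and $\|\cdot\|_{op}$ for the operator norm. For a subspace or matrix $V$, $P_V$ is the orthogonal projection onto its span and $M_V=I-P_V$. The joint span of $V$ and $W$ is $[V,W]$. The support of $\beta_i^0$ is $S_i$, and $X_{S_i}$ holds the corresponding columns of $X_i$. Put $m=\max_i m_i$, $\Lambda=(\lambda_1,\dots,\lambda_N)'$ and $\varepsilon=(\varepsilon_1,\dots,\varepsilon_N)$. The letters $c,C$ denote positive constants, and limits are taken as $N,T\to\infty$.

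Section 2 sets out the assumptions and the estimator. Sections 3 and 4 state the two consistency results. Section 5 gives the counterexamples, and Section 6 concludes. The appendix proves the theorems.

## 2 The panel model with many predictors

### 2.1 Assumptions

We retain the following assumptions of AB, with their numbering. The number $r\ge1$ is fixed.

**Assumption A1: Factors.** $F_0'F_0/T$ converges in probability to a positive definite matrix.

**Assumption A2: Loadings.** $\Lambda'\Lambda/N$ converges in probability to a positive definite matrix, and $E\|\lambda_i\|^4\le C$.

**Assumption A3: Errors.** The $\varepsilon_{it}$ are independent, with mean zero, variance $\sigma_i^2$ and $E\varepsilon_{it}^8\le C$. The array $\varepsilon$ is independent of the design $(X_1,\dots,X_N,F_0,\Lambda)$.

**Assumption A6: Dimensions.** $\sqrt T/N\to0$ and $m=O(\sqrt T)$. (AB impose a stronger bound on $m$ in the text following their A7.)

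AB make three further assumptions:

- A4 asks that $X_{S_i}'M_{F_0}X_{S_i}/T$ be positive definite and that $X_{S_i}'M_{F_0}\varepsilon_i/\sqrt T$ be asymptotically normal.
- A5 asks that $N^{-1}\sum_i(\lambda_i\lambda_i')\otimes(I-P_{M_FX_i})$ be positive definite, uniformly in $F$.
- A7 asks that the regularization parameter satisfy $\tau\to0$ and $T\tau^2/m\to\infty$.

We replace A4 and A5 by the next two assumptions, and A7 by Assumption C3 in Section 3.

**Assumption C1: Eigenvalues and signal.** With probability tending to one, for all $i$,

$$cI\le X_i'M_{F_0}X_i/T\le X_i'X_i/T\le CI .$$

Every nonzero $\beta^0_{ij}$ satisfies $|\beta_{ij}^0|\ge b$, where $b=b_{NT}\in(0,1]$ and $Tb^2/a_{NT}\to\infty$. Here $a_{NT}$ is the penalty weight in (3) below.

**Assumption C2: Separation of units.** For some constant $\rho<1$, with probability tending to one, $\|P_{X_i}P_{X_j}\|_{op}\le\rho$ for all $i\ne j$.

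**Remark 1** The eigenvalue bounds in C1 are close to AB's Condition (B1). Under condition (a) below, the signal requirement holds whenever $b$ is constant. Assumption C2 bounds the canonical correlations between the predictors of two units. It allows those predictors to load on common factors, but it excludes a predictor that is identical across units.

### 2.2 Estimation procedure

Fix $K\ge r$ and a nonrandom candidate set $\Omega\subset[0,\infty)$. For $0\le k\le K$ and $\tau\in\Omega$, the estimator is a global minimizer of

$$R(\beta,L)+T\sum_i p_\tau(\beta_i),\qquad R(\beta,L)=\sum_i\|y_i-X_i\beta_i-L_i\|^2, \tag{2}$$

over $\beta$ and matrices $L=\hat F\hat\Lambda'$ with $k$ factors. Here $p_\tau(\beta_i)=\sum_jp_\tau(|\beta_{ij}|)$ is the SCAD penalty of Fan and Li (2001), with fixed $\gamma>2$. The function $p_\tau(t)$ is concave and nondecreasing on $[0,\infty)$. It equals $\tau t$ for $t\le\tau$, and $\bar p_\tau=(\gamma+1)\tau^2/2$ for $t\ge\gamma\tau$.

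Let $\hat S_i$ be the support of $\hat\beta_i$. A pair $(k,\tau)$ *identifies the true model* if $k=r$ and $\hat S_i=S_i$ for every $i$.

## 3 Main result 1: exact identification of the model

Multiplied by $NT$, AB's criterion is

$$J(k,\tau)=R(\hat\beta,\hat L)+A\sum_i|\hat S_i|+Hk,\qquad A=\sigma^2a_{NT},\quad H=\sigma^2NTh_{NT}, \tag{3}$$

where $\sigma^2>0$ is a constant. Their penalty conditions are

$$\text{(a)}\ \ a_{NT}\to\infty,\ \ a_{NT}/\sqrt T\to0;\qquad \text{(b)}\ \ h_{NT}\to0,\ \ \min\{N,T\}\,h_{NT}\to\infty .$$

Their recommended criterion $PIC_1$ takes $a_{NT}=\log T$ and $h_{NT}=(N+T)\log(NT)/(NT)$.

Identifying all $N$ supports requires control of the noisiest unit. Define

$$\zeta_i=1+\|\lambda_i\|^2+\|\varepsilon_i\|^2/T+\|P_{[X_i,F_0]}\varepsilon_i\|^2/m ,$$

and let $\ell=\ell_{NT}$ satisfy $\max_i\zeta_i=O_p(\ell)$. One may always take $\ell=\sqrt N$, by (4) below. If the errors and loadings are uniformly sub-Gaussian, the $\zeta_i$ are uniformly sub-exponential and one may take $\ell=\log N$.

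**Assumption C3: Candidate set.** The set $\Omega$ contains a value $\tau_0$ with $\tau_0/b\to0$ and $T\tau_0^2/(m\ell)\to\infty$. Moreover, with $\tau_{\min}=\inf\Omega$,

$$(a_{NT}+T\tau_{\min}^2)/(m\ell)\to\infty .$$

**Theorem 1** *Suppose that (1), A1–A3, A6, C1–C3, (a) and (b) hold. With probability tending to one, $(r,\tau_0)$ identifies the true model, and so does every candidate pair with $J(k,\tau)\le J(r,\tau_0)$. In particular, every minimizer of the criterion does.*

The proof has three ideas.

1. By C2, a subspace of bounded dimension can be close to the predictors of only boundedly many units.
2. We absorb into the factors the part of the noise that lies along the loadings. This part is the leading term in the expansion of Bai (2003). Once it is absorbed, one least-squares inequality does the work of the expansion.
3. We hold the estimated factor space fixed when comparing supports. The panel then splits into $N$ ordinary regressions.

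**Remark 2** The last limit in C3 can be met in two ways. If all candidates satisfy A7 with $m\ell$ in place of $m$, it places no further restriction on $a_{NT}$. If $\Omega=[0,\tau_{\max}]$, it requires $a_{NT}/(m\ell)\to\infty$.

**Remark 3** Only the orders of $A$ and $H$ matter. Thus $\sigma^2$ may be replaced by any estimate that is bounded away from zero and infinity in probability. Global optimality in (2) is needed only at $(r,\tau_0)$. At other pairs it suffices that the slopes and loadings be optimal given $\hat F$.

## 4 Main result 2: consistency under the original rate conditions

Without C3 exact identification can fail, but the errors are confined to a vanishing fraction of the units.

**Theorem 2** *Suppose that (1), A1–A3, A6, C1, C2, (a) and (b) hold. Suppose also that $m$ is bounded, $b$ is constant, and $\tau_0=T^{-1/4}$ belongs to $\Omega$. With probability tending to one, every candidate pair with $J(k,\tau)\le J(r,\tau_0)$ has $k=r$. Uniformly over these pairs,*

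$$\frac1N\sum_i|\hat S_i\triangle S_i|=O_p(1/a_{NT}).$$

This covers $\Omega=[0,\tau_{\max}]$ with fixed $\tau_{\max}>0$, and places no upper bound on $N$.

## 5 Counterexamples

Both examples take $N=T$, $r=1$, $K=2$, $F_0=(1,\dots,1)'$, $\lambda_i=1$, standard normal errors and $\sigma^2=1$. Both use $PIC_1$, so $A=\log T$ and $H=4T\log T$. Assumptions A1–A4, A6, (a) and (b) will be immediate.

To verify A5, take $z\in\mathbb R^T$ and put $V=[F,z]$. Suppose that $\|M_Vx\|\ge\eta\|x\|$ for all $x$ in the span of $X_i$, with a fixed $\eta>0$. For $v=z+P_Fx\in V$, Lemma 1(iii) gives

$$\|z\|\le\|v\|+\|x\|\le C\|v-x\|=C\|z-M_Fx\| .$$

Hence $z'(I-P_{M_FX_i})z\ge c\|z\|^2$. So A5 holds if, for each $V$ of dimension at most three, a fixed positive fraction of the units has this property.

### 5.1 Example 1: Shared predictors

Divide the units into six equal groups. Group $d$ has a common $T\times30$ predictor matrix $Z_d$ with $Z_d'Z_d=TI$. The six matrices are orthogonal to each other and to $F_0$. All coefficients equal one in the first group and zero elsewhere. Let $\Omega$ contain any $\tau_1$ satisfying A7.

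Since $\sum_d\|P_VP_{Z_d}\|^2\le3$, some group has $\|P_VP_{Z_d}\|_{op}^2\le1/2$. This proves A5. Assumption C1 holds, and so does C3 if, for instance, $\Omega=\{T^{-1/4}\}$.

*With probability tending to one, the criterion does not select the true model.*

For any fit, let $D$ be the fitted mean minus the true mean. Its rank is bounded and $\|\varepsilon\|_{op}^2=O_p(T)$, so

$$R=\|\varepsilon-D\|^2\ge\|\varepsilon\|^2+\tfrac12\|D\|^2-O_p(T).$$

The true model has $5T$ predictors in total. Any pair that identifies it therefore has

$$J\ge\|\varepsilon\|^2+5T\log T+H-O_p(T).$$

The true mean has rank two, so at $(2,\tau_1)$ the objective (2) is at most $\|\varepsilon\|^2$. It follows that $\|D\|^2$ and $T\sum_ip_{\tau_1}(\hat\beta_i)$ are $O_p(T)$. So is $\sum_i\|P_{X_i}(\varepsilon_i-D_i)\|^2$.

A coefficient with $|\hat\beta_{ij}|\ge\tau_1$ contributes at least $T\tau_1^2$ to the penalty. A smaller nonzero coefficient satisfies the first-order condition $2|x_{ij}'(\varepsilon_i-D_i)|=T\tau_1$, where $x_{ij}$ is column $j$ of $X_i$. It therefore contributes $T\tau_1^2/4$ to the last sum. As $T\tau_1^2\to\infty$, only $o_p(T)$ coefficients are nonzero. Thus

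$$J(2,\tau_1)\le\|\varepsilon\|^2+2H+o_p(T\log T).$$

The claim follows because $H=4T\log T<5T\log T$. (If the infimum in (2) is not attained, the argument applies to any fit with objective at most $\|\varepsilon\|^2$ whose slopes are optimal given $L$.)

### 5.2 Example 2: Many units

Give each unit one predictor, with $\beta_i^0=0$. Let the $x_i$ be independent $N(0,\theta I_T)$ vectors, independent of $\varepsilon$, with $\theta=1/(20\gamma)$. Gaussian concentration gives C1, C2 and $\|x_i\|^2=\theta T(1+o_p(1))$ uniformly in $i$. Lemma 1(i) then gives A5. Let $\Omega$ contain the value $\tau_1$ defined by $T\bar p_{\tau_1}=\log T$, which satisfies A7.

*With probability tending to one, the criterion does not select the true model.*

Let $\hat e_i$ be the residuals from the best rank-one approximation of $(y_1,\dots,y_N)$, and put $R^\circ=\sum_i\|\hat e_i\|^2$. A pair that identifies the true model has $J\ge R^\circ+H$. As in Example 1, $\sum_i\|\hat e_i-\varepsilon_i\|^2=O_p(T)$. Hence $\|\hat e_i\|^2=T(1+o_p(1))$ uniformly over at least half of the units.

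Given $\varepsilon$, the variables $x_i'\hat e_i/(\sqrt\theta\|\hat e_i\|)$ are independent standard normals. Therefore

$$\max_i\,(x_i'\hat e_i)^2/\|x_i\|^2\ge(2-o_p(1))\log T .$$

Including the maximizing predictor lowers $R$ by this amount and adds at most $\log T$ to the penalty in (2). So the minimum of (2) at $(1,\tau_1)$ is below $R^\circ$.

No coefficient of the minimizer satisfies $0<|\hat\beta_i|\le\gamma\tau_1$. To see this, suppose that $0<\hat\beta_i\le\gamma\tau_1$, and vary this coefficient over $[0,2\gamma\tau_1]$. At $\hat\beta_i$, the penalty lies above its chord by at least $T\tau_1\hat\beta_i/4$. The quadratic loss lies below its chord by at most $2\gamma\tau_1\hat\beta_i\|x_i\|^2\le T\tau_1\hat\beta_i/5$. One endpoint therefore does strictly better. The negative case is symmetric.

Each nonzero coefficient thus costs exactly $\log T=A$ in (2), and $J(1,\tau_1)<R^\circ+H$. This proves the claim.

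With $\Omega=[\tau_1,T^{-1/4}]$ and $\ell=\log N$, every hypothesis of Theorem 1 holds except the last limit in C3. The ratio there is a positive constant, so its divergence cannot be weakened to a positive lower bound.

## 6 Conclusion

The consistency theorem of Ando and Bai (2018) fails as printed, even for their recommended criterion. It holds under C1–C3, and the examples show that neither C2 nor C3 can be deleted. We do not claim that C1–C3 are the weakest possible conditions, and we have not treated dependent errors or misspecified models.

## Appendix: Proofs

We work on the event where the bounds in C1 and C2 hold and the eigenvalues of $F_0'F_0/T$ and $\Lambda'\Lambda/N$ lie between positive constants. This event depends only on the design. We write $u\lesssim v$ if $u\le O_p(1)v$, where the $O_p(1)$ factor does not depend on the unit, subspace or fit. The qualifier "with probability tending to one" is understood.

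Let $P$ be a projection of rank $d$ that is determined by the design. Then $\|P\varepsilon_i\|^2$ is a sum of $d$ squares of variables with bounded fourth moments, so $E\|P\varepsilon_i\|^4\le Cd^2$. Hence $E\zeta_i^2\le C$, and

$$\sum_i\zeta_i\le\sum_i\zeta_i^2\lesssim N,\qquad\max_i\zeta_i\lesssim\sqrt N. \tag{4}$$

If $F$ is an $r$-dimensional subspace and $B$ is a $T\times r$ matrix of full rank, then

$$\|P_F-P_B\|^2=2\|M_FP_B\|^2\le2\|M_FB\|^2/\lambda_{\min}(B'B). \tag{5}$$

### A.1 Exceptional units

Choose $\eta>0$ with $4\eta\le\min\{\sqrt{2-2\rho},\sqrt{c/C}\}$, where $c,C$ come from C1. Call unit $i$ *regular* for a subspace $V$ if $\|M_Vx\|\ge\eta\|x\|$ for all $x$ in the span of $X_i$. Otherwise call it *exceptional*. A unit that is regular for $V$ is regular for every subspace of $V$.

**Lemma 1**

*(i) At most $(1+1/\eta)^{\dim V}$ units are exceptional for $V$.*

*(ii) None is exceptional if $\|P_V-P_{F_0}\|_{op}\le\eta$.*

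*(iii) Let $i$ be regular for $V$, and let $X$ consist of some columns of $X_i$. For $x$ in the span of $X$, $v\in V$ and $z\in\mathbb R^T$,*

$$\|x\|+\|v\|\le C\|x+v\|,\qquad\|P_{[X,V]}z\|\le C(\|P_Xz\|+\|P_Vz\|).$$

*Proof.* (i) For each exceptional unit choose a unit vector $x_i$ in the span of $X_i$ within distance $\eta$ of $V$. By C2 these vectors are at least $4\eta$ apart. The balls of radius $\eta$ in $V$ centered at the points $P_Vx_i$ are therefore disjoint, and they lie in a ball of radius $1+\eta$. Compare volumes.

(ii) By C1, $\|M_{F_0}x\|\ge4\eta\|x\|$.

(iii) The first bound follows from $\eta\|x\|\le\|x+v\|$. For the second, write $P_{[X,V]}z=x+v$. Then $\|x+v\|^2=z'x+z'v\le(\|P_Xz\|+\|P_Vz\|)(\|x\|+\|v\|)$, and the first bound applies. ∎

### A.2 Recentering the factors

Define

$$\Gamma=\varepsilon\Lambda(\Lambda'\Lambda)^{-1},\qquad F_*=F_0+\Gamma,\qquad U=\varepsilon-\Gamma\Lambda'=\varepsilon M_\Lambda .$$

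With $u_i$ the columns of $U$, we have

$$y_i=X_i\beta_i^0+F_*\lambda_i+u_i,\qquad U\Lambda=0 .$$

Also let $e$ be the matrix with columns $e_i=M_{[X_{S_i},F_0]}\varepsilon_i=M_{[X_{S_i},F_0]}y_i$.

**Lemma 2**

*(i) $\|U\|_{op}^2+\|e\|_{op}^2\lesssim N+T$.*

*(ii) $\lambda_{\min}(F_*'F_*)\ge cT$ and $\|P_{F_*}-P_{F_0}\|=o_p(1)$.*

*(iii) $\|P_{X_i}u_i\|^2+\|P_{F_*}u_i\|^2\lesssim m\zeta_i$ and $\|u_i\|^2\lesssim T\zeta_i$.*

*Proof.* Expectations are conditional on the design.

(i) Latała (2005) proves that a matrix with independent mean-zero entries satisfies

$$E\|\varepsilon\|_{op}\le C\Big\{\max_i\Big(\sum_tE\varepsilon_{it}^2\Big)^{1/2}+\max_t\Big(\sum_iE\varepsilon_{it}^2\Big)^{1/2}+\Big(\sum_{i,t}E\varepsilon_{it}^4\Big)^{1/4}\Big\}.$$

Thus $\|U\|_{op}^2\le\|\varepsilon\|_{op}^2\lesssim N+T$. The vectors $v_i=\varepsilon_i-e_i$ are independent, with $Ev_iv_i'\le CI$ and $E\|v_i\|^4\le Cm^2$. Hence $E\|\sum_i(v_iv_i'-Ev_iv_i')\|^2\le CNm^2$, and $\|\varepsilon-e\|_{op}^2\lesssim N+m\sqrt N\lesssim N+T$.

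(ii) The rows $\Gamma_t'$ of $\Gamma$ are independent and centered, with $E\|\Gamma_t\|^2\le C/N$. So $\|\Gamma\|^2\lesssim T/N$. Apply A1 and (5).

(iii) Recall that $u_i=\varepsilon_i-\Gamma\lambda_i$, which gives $\|u_i\|^2\lesssim T\zeta_i$. Put $Q_i=P_{[X_i,F_0]}$. Since $E\|Q_i\Gamma\|^2\le Cm/N$, summing over $i$ gives $\max_i\|Q_i\Gamma\|^2\lesssim m$. Hence $\|Q_iu_i\|^2\lesssim m\zeta_i$.

Next, $\Gamma'\varepsilon_i=\sum_t\Gamma_t\varepsilon_{it}$ has mean $T\sigma_i^2(\Lambda'\Lambda)^{-1}\lambda_i$. Its total variance is at most $\sum_tE\|\Gamma_t\|^2\varepsilon_{it}^2\le CT/N$. Summing these variances over $i$ shows that the largest deviation from the mean is $O_p(\sqrt T)$. By A6,

$$\|\Gamma'u_i\|\le\|\Gamma'\varepsilon_i\|+\|\Gamma\|^2\|\lambda_i\|\lesssim\sqrt T+(T/N)\|\lambda_i\|\lesssim\sqrt{T\zeta_i}.$$

Finally, $\|P_{F_*}u_i\|\lesssim\|F_*'u_i\|/\sqrt T\lesssim\|Q_iu_i\|+\|\Gamma'u_i\|/\sqrt T$. ∎

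### A.3 The factor space of a good fit

A *fit* consists of slopes $\beta$, a subspace $F$ of dimension $k\le K$, and a matrix $L$ with columns in $F$. Put

$$G=M_FF_*,\qquad q(\beta)=\#\{(i,j):j\in S_i,\ |\beta_{ij}|<b/2\}.$$

Projecting out $F$ leaves the regressions

$$M_Fy_i=M_FX_i\beta_i^0+(G\lambda_i+M_Fu_i). \tag{6}$$

Let $\xi_i$ be the norm of the projection of the error in (6) onto the span of $M_FX_i$. Then $\xi_i\le\|G\lambda_i\|+\|P_{[X_i,F]}u_i\|$. For units that are regular for $F$, Lemmas 1 and 2 give

$$\xi_i^2\lesssim m\zeta_i+\|G\|^2\|\lambda_i\|^2+\|P_Fu_i\|^2. \tag{7}$$

**Lemma 3** *Let $\kappa=o(Tb^2)$ and $\Delta=o(NT)$ be nonnegative. The following hold uniformly over fits with $R(\beta,L)\le\|U\|^2+\kappa q(\beta)+\Delta$.*

*(i) $k\ge r$ and $N\|G\|^2\lesssim Nm+T+\kappa m+\Delta$.*

*(ii) If $k=r$ and $\Delta=O(Nm)$, all units are regular for $F$ and $\xi_i^2\lesssim m\zeta_i$.*

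*Proof.* Put $\delta_i=\beta_i-\beta_i^0$ and $D_i=X_i\delta_i+(L_i-F_*\lambda_i)$, so that $R=\|U-D\|^2$. The columns of $W=D+G\Lambda'$ satisfy $W_i-X_i\delta_i\in F$.

If $i$ is regular for $[F,F_*]$, Lemma 1 gives $\|G\lambda_i\|\le\|L_i-F_*\lambda_i\|\le C\|D_i\|$. Removing the boundedly many other units changes $\Lambda'\Lambda$ by $O_p(\sqrt N)$, by (4). Therefore

$$N\|G\|^2\lesssim\|D\|^2,\qquad\|W\|\lesssim\|D\|.$$

Let $n_F$ count the exceptional units for $F$. A regular unit has $T\|\delta_i\|^2\lesssim\|W_i\|^2$, and each index counted by $q$ has $|\delta_{ij}|\ge b/2$. Hence

$$\kappa q(\beta)\le o_p(1)\|D\|^2+\kappa mn_F .$$

Because $U\Lambda=0$,

$$\langle U,D\rangle=\langle U,W\rangle\le\|W\|\Big(\sum_i\|P_{[X_i,F]}u_i\|^2\Big)^{1/2}.$$

The sum is $\lesssim Nm+\|P_FU\|^2+n_F(N+T)$, by Lemmas 1 and 2 and (4). The hypothesis reads $\|D\|^2\le2\langle U,D\rangle+\kappa q+\Delta$. Combining these bounds gives

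$$N\|G\|^2\lesssim\|D\|^2\lesssim Nm+\|P_FU\|^2+n_F(N+T+\kappa m)+\Delta. \tag{8}$$

Since $n_F$ is bounded and $\|P_FU\|^2\le K\|U\|_{op}^2$, the bound in (i) follows. By A6 it implies $\|G\|^2=o_p(T)$. This excludes $k<r$, for then $\|G\|^2\ge\lambda_{\min}(F_*'F_*)\ge cT$.

If $k=r$, then (5) gives $\|P_F-P_{F_*}\|^2\lesssim\|G\|^2/T=o_p(1)$. So $n_F=0$ by Lemmas 1(ii) and 2(ii). Moreover,

$$\|P_FU\|^2\lesssim\|P_{F_*}U\|^2+\frac{N+T}{T}\|G\|^2\lesssim Nm+o(N)\|G\|^2 .$$

Inserting this into (8) yields $\|G\|^2\lesssim m$. Thus $\|P_Fu_i\|^2\lesssim\|P_{F_*}u_i\|^2+m\|u_i\|^2/T\lesssim m\zeta_i$, and (7) proves (ii). ∎

In case (ii), inequality (8) bounds $D$ and $W$, and hence also $\beta$ and $L$.

### A.4 A single regression

**Lemma 4** *Let $z=X\beta^0+v$, where the eigenvalues of $X'X/T$ lie in $[c,C]$ and $|\beta^0_j|\ge b$ on the support $S$. Let $\hat\beta$, with support $\hat S$, minimize $\|z-X\beta\|^2+Tp_\tau(\beta)$. Put $\xi=\|P_Xv\|$ and*

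$$g=\|z-X\hat\beta\|^2+A|\hat S|-\|M_{X_S}z\|^2-A|S| .$$

*There is a constant $c_0=c_0(c,C,\gamma)>0$ such that the following hold whenever $0<A\le c_0Tb^2$.*

*(i) $g\ge A|\hat S\triangle S|-2\xi^2$.*

*(ii) If $\xi^2\le c_0\min\{Tb^2,A+T\tau^2\}$, then $g\ge0$, with strict inequality unless $\hat S=S$.*

*(iii) If $0<\tau\le c_0b$ and $\xi^2\le c_0T\tau^2$, then $\hat S=S$ and $p_\tau(\hat\beta)=\bar p_\tau|S|$.*

*Proof.* Take $c_0$ sufficiently small. Put $\delta=\hat\beta-\beta^0$ and $q=\#\{j\in S:|\hat\beta_j|<b/2\}\le4\|\delta\|^2/b^2$. We have

$$\|z-X\hat\beta\|^2-\|v\|^2=\|X\delta\|^2-2v'X\delta\ge\tfrac c2T\|\delta\|^2-2\xi^2. \tag{9}$$

Since $\|M_{X_S}z\|\le\|v\|$ and $|\hat S|-|S|\ge|\hat S\triangle S|-2q$, it follows that

$$g\ge\tfrac c4T\|\delta\|^2+A|\hat S\triangle S|-2\xi^2. \tag{10}$$

This proves (i). For the other parts we use the following fact.

$(\ast)$ *If $\tau>0$, $T\|\delta\|^2\le8\xi^2/c$ and $\xi^2\le2c_0T\min\{b,\tau\}^2$, then $q=0$ and $\hat S=S$.*

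Indeed, $\|\delta\|<\min\{b,\tau\}/2$, so $q=0$ and $S\subset\hat S$. An index $j\in\hat S\setminus S$ would have $0<|\hat\beta_j|<\tau$. Its first-order condition would give

$$T\tau=2|x_j'(P_Xv-X\delta)|\le C'\sqrt T\,\xi\le C'\sqrt{2c_0}\,T\tau ,$$

where $C'$ depends only on $c$ and $C$. This is impossible for small $c_0$.

(ii) If $\hat S=S$, then $g\ge0$ by the definition of least squares. Suppose that $\hat S\ne S$ and $g\le0$. By (10), $T\|\delta\|^2\le8\xi^2/c$ and $A\le2\xi^2$. The hypothesis then gives $0<\xi^2\le2c_0T\tau^2$, and $(\ast)$ yields a contradiction.

(iii) Since $\gamma\tau\le b/2$, we have $p_\tau(\beta^0)-p_\tau(\hat\beta)\le\bar p_\tau q\le2(\gamma+1)c_0^2\|\delta\|^2$. Optimality of $\hat\beta$ and (9) give $T\|\delta\|^2\le8\xi^2/c$. By $(\ast)$, $\hat S=S$ and $|\hat\beta_j|\ge b/2\ge\gamma\tau$ on $S$. ∎

Given the estimated factor space $F$, each $\hat\beta_i$ is the SCAD estimator in (6). Lemma 4 therefore applies to every unit that is regular for $F$. Writing $g_i$ for the corresponding $g$, the contribution of that unit to $J-Hk$ is

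$$g_i+\|M_{[X_{S_i},F]}y_i\|^2+A|S_i|. \tag{11}$$

### A.5 Proof of Theorem 1

Put $s=\sum_i|S_i|$. Let $R^\circ$ be the infimum of $R$ over fits with $r$ factors and supports contained in the $S_i$, and put $J^\circ=R^\circ+As+Hr$. Note that $R^\circ\le\min\{\|U\|^2,\|e\|^2\}$.

**Step 1: The reference pair.** A fit with $r$ factors whose objective (2) at $\tau_0$ is no larger than that of $(\beta^0,F_*\Lambda')$ satisfies

$$R\le\|U\|^2+T\bar p_{\tau_0}\,q(\beta).$$

Lemma 3(ii) applies with $\kappa=T\bar p_{\tau_0}$ and $\Delta=0$. These fits form a closed bounded set in $(\beta,L)$, so a minimizer exists. It has $\max_i\xi_i^2\lesssim m\ell=o(T\tau_0^2)$.

By Lemma 4(iii), all its supports are correct and its penalty is $T\bar p_{\tau_0}s$. No fit in the definition of $R^\circ$ has a larger penalty. Hence $R\le R^\circ$ and $J(r,\tau_0)\le J^\circ$.

From now on, consider any candidate pair with $J\le J^\circ$.

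**Step 2: No factor is missing.** Since $s-\sum_i|\hat S_i|\le q(\hat\beta)$,

$$R\le\|U\|^2+Aq(\hat\beta)+H(r-k).$$

Lemma 3(i) with $\kappa=A$ and $\Delta=Hr=o(NT)$ gives $k\ge r$. We may then take $\Delta=0$. As $Am\lesssim T$, we obtain $\|G\|^2\lesssim m+T/N$.

**Step 3: No factor is redundant.** Put $V=[F,F_0]$, and let $i$ be regular for $V$. By (7),

$$\xi_i^2\lesssim m\zeta_i+\omega_i,\qquad\omega_i=(T/N)\|\lambda_i\|^2+\|P_Fu_i\|^2,\qquad\sum_i\omega_i\lesssim N+T .$$

By C3, $m\ell=o(\min\{Tb^2,A+T\tau_{\min}^2\})$. So either Lemma 4(ii) applies and $g_i\ge0$, or $\xi_i^2\lesssim\omega_i$ and Lemma 4(i) gives $-g_i\lesssim\omega_i$.

Also $e_i$ is orthogonal to $X_{S_i}$, so Lemma 1(iii) gives

$$\|M_{[X_{S_i},F]}y_i\|^2\ge\|M_{[X_{S_i},V]}e_i\|^2\ge\|e_i\|^2-C\|P_Ve_i\|^2 .$$

Here $\sum_i\|P_Ve_i\|^2\le(K+r)\|e\|_{op}^2\lesssim N+T$. Each of the boundedly many exceptional units contributes a nonnegative amount to $J$ and has $\|e_i\|^2+A|S_i|\lesssim N+T$. Summing (11) over the regular units, we get

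$$J\ge\|e\|^2+As+Hk-O_p(N+T)\ge J^\circ+H(k-r)-O_p(N+T).$$

Condition (b) gives $H/(N+T)\to\infty$, so $k=r$.

**Step 4: Every support is correct.** By Lemma 3(ii), all units are regular for $F$ and $\max_i\xi_i^2\lesssim m\ell$. Since $F$ has dimension $r$, we have $\sum_i\|M_{[X_{S_i},F]}y_i\|^2\ge R^\circ$. Summing (11) gives

$$J\ge J^\circ+\sum_ig_i. \tag{12}$$

Lemma 4(ii) now applies to every unit. As $J\le J^\circ$, it forces $\hat S_i=S_i$ for all $i$. ∎

### A.6 Proof of Theorem 2

In Step 1, Lemma 3(ii) still gives $\xi_i^2\lesssim\zeta_i$. By (4), the number $n$ of units with $\xi_i^2>c_0T\tau_0^2=c_0\sqrt T$ is $O_p(N/T)$. Lemma 4(iii) applies to all other units. The total penalty is thus at least $T\bar p_{\tau_0}(s-mn)$, and $\sum_i|\hat S_i|\le s+mn$. Optimality in (2) gives

$$J(r,\tau_0)\le J^\circ+(T\bar p_{\tau_0}+A)mn=J^\circ+O_p(N/\sqrt T)\le J^\circ+N .$$

Consider any pair with $J\le J^\circ+N$. Step 2 holds with $\Delta$ increased by $N$. In Step 3, use $g_i\ge-2\xi_i^2$ for every regular unit. Since $m$ is bounded, the sum of these $\xi_i^2$ is $O_p(N+T)$, and again $k=r$.

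Lemma 3(ii) now gives $\sum_i\xi_i^2\lesssim N$. By (12) and Lemma 4(i),

$$A\sum_i|\hat S_i\triangle S_i|\le N+2\sum_i\xi_i^2\lesssim N .$$

Dividing by $NA$ completes the proof. ∎
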